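# Near-Minimax Learning on Every Graph with One Random Laplacian Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transductive classification on a weighted graph with $m$ nodes, $n$ of which are labeled at random. We show that every graph has a random Laplacian regularizer, built from the graph alone, whose expected error on any fixed labeling is at most $O(\log n)(\mathcal R+1/n)$. Here $\mathcal R$ is the minimax error for that graph, sample size and cut size. The same regularizer serves all sample sizes, cut sizes and numbers of classes, and the factor does not depend on $m$. It may join nodes that are not adjacent. If only the existing edges are reweighted, the factor is $O(\log^2 n)$, or $O(\log n)$ when $n$ is known. To the same $O(\log n)$ accuracy, the minimax error is the largest expected fraction of nodes that a fixed partition of the given cut size separates from the sample. No label-independent kernel achieves a factor $o(\log n/\log\log n)$ on all graphs, and every node scaling of the regularized Laplacian can have constant error where the minimax error is exponentially small. These regularizers come from an existence argument. A polynomial-time version has factor $O(\log m)$.

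## 1 Introduction

Learning on graphs rests on the assumption that the classes are separated by a small cut. Laplacian regularization is the standard way to use this assumption, and its accuracy depends on how the Laplacian is normalized. Ando and Zhang [2] (see also [16]) proposed that cuts and normalizations be judged by the classification error they lead to. They analyzed graphs made of well-connected, single-class components with weak links between them, and found that each node should be scaled by the size of its component. Their analysis remains in use, most recently for data-augmentation graphs [21].

That conclusion comes from optimizing an upper bound in a nearly ideal case, and it leaves the general problem open. On an arbitrary graph, what error can be achieved from $n$ random labels? Is there a normalization, chosen from the graph alone, that achieves it?

Earlier work gives partial answers. Counting small cuts yields an error of about $\mathrm{cut}/n$ on unweighted graphs, with refinements for well-connected ones [18, 3, 10]. Such bounds can be vacuous when $m$ is much larger than $n$. In that regime ordinary label propagation can also degenerate [20], and reweighting has been used to repair it on geometric graphs [4]. Spectral features have an error bound in terms of the cut divided by the square of a multiway conductance [11]. In the online mistake model, replacing the graph by a path or a random spanning tree gives strong guarantees [13, 6]. Tree approximations have also been used to select which nodes to label [15]. To our knowledge, none of these results determines the minimax error from random labels on each individual graph.

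We do so up to a factor $O(\log n)$ and an additive $O(\log n/n)$, and we show that Laplacian regularization attains this accuracy without tuning. The regularizer applies the component-size scaling of [2] at every level of a random hierarchy of clusters. We also show that node scaling alone is not enough, and that the logarithm is nearly unavoidable for kernel methods.

Our construction follows Räcke [22] in combining duality with the random hierarchies of Fakcharoenphol, Rao and Talwar [8]. That method loses a factor $\log m$. Embeddings with scaling distortion [1] avoid this loss for most pairs of nodes, but the exceptional pairs may be exactly the edges of the graph. We add two ingredients. The first is a hierarchy whose clusters of size above $\delta m$ cost only $O(\log(1/\delta))$, for all small $\delta$ at once. The second turns the mistakes made with a hierarchy into a problem on which every learner makes mistakes.

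## 2 Transductive Learning Model

Let $G=(V,E)$ be a connected undirected graph with $m\ge3$ nodes and weights $w_{uv}\ge0$, where $w_{uv}=0$ for non-edges. A disconnected graph can be connected by edges of weight zero. A labeling is a map $y:V\to\{1,\dots,K\}$ with $K\ge2$. For a partition $\mathcal Q$ of $V$, let $\mathbf{cut}(\mathcal Q)$ be the total weight of the edges between different parts. Define $\mathbf{cut}(y)$ from the partition into classes. We write $\log$ for the base-2 logarithm and $c$ for absolute constants that may change between occurrences.

Let $2\le n<m$. The training set $Z$ is a uniform $n$-subset of $V$, and the test node $x$ is uniform in $V\setminus Z$. A learner sees $G$, $Z$ and the labels on $Z$, and outputs $\hat y$. Its error is
$$\mathbf{err}_n(y)=\Pr(\hat y_x\ne y_x).$$
The labeling is fixed in advance, and the probability includes the learner's randomness. The minimax error on $G$ is
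$$\mathcal R_n(C)=\inf_{\text{learners}}\ \max_{\mathbf{cut}(y)\le C}\mathbf{err}_n(y).$$
These learners know $n$ and $C$ and have unlimited computation.

We use the least squares estimator of [2]. Given a positive definite kernel $\mathbf K$ and $\lambda>0$, let
$$\hat f=\arg\min_{f\in\mathbb R^{m\times K}}\ \frac1n\sum_{j\in Z}\sum_k\big(f_{j,k}-1[y_j=k]\big)^2+\lambda\sum_k f_{\cdot,k}^T\mathbf K^{-1}f_{\cdot,k},\tag{1}$$
and predict $\hat y_j=\arg\max_k\hat f_{j,k}$, with ties going to the smallest index. If $t_k$ is the indicator vector of the training nodes of class $k$, and $\mathbf I_Z$ is the diagonal indicator matrix of $Z$, then
$$(\mathbf I_Z+n\lambda\mathbf K^{-1})\hat f_{\cdot,k}=t_k.\tag{2}$$

A *Laplacian regularizer* is a triple $(G',\alpha,\lambda)$, where $G'$ is a weighted graph on $V$ with Laplacian $\mathcal L(G')$ and $\alpha>0$. It specifies (1) with $\mathbf K^{-1}=\alpha\mathbf I+\mathcal L(G')$. We call it an *edge normalization* if $G'$ has edge set $E$.

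**Definition 1** *For a partition $\mathcal Q$, let $\mathrm{miss}_n(\mathcal Q)$ be the probability that the part containing $x$ is disjoint from $Z$. The fragmentation profile of $G$ is*
$$F_n(C)=\max\{\mathrm{miss}_n(\mathcal Q):\mathbf{cut}(\mathcal Q)\le C\}.$$

The following theorem is our main result. It is proved in Section 3, using a structural theorem proved in Appendix A.

**Theorem 1** *There is an absolute constant $c$ such that the following hold for every $G$.*

*(a) There is a distribution over Laplacian regularizers, depending only on $G$, such that for all $n$, $K$ and all labelings $y,y^*$,*
$$\mathbf{err}_n(y)\le c\Big[F_n\big(\mathbf{cut}(y^*)\log n\big)+\eta\log n+\frac1n\Big],$$
*where $\eta$ is the fraction of nodes on which $y$ and $y^*$ differ.*

*(b) There is a distribution over edge normalizations, depending only on $G$, such that for all $n$, $K$ and $y$,*
$$\mathbf{err}_n(y)\le c\Big[F_n\big(\mathbf{cut}(y)\log^2 n\big)+\frac1n\Big].$$

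*(c) If the distribution in (b) may also depend on $n$, then $\log^2n$ can be replaced by $\log n$.*

Together with Lemma 1 below, this gives the comparison with the minimax error.

**Corollary 1** *For all $G$, $n$, $K$ and $C\ge0$,*
$$\tfrac12F_n(C)\le\mathcal R_n(C)\le c\log n\,\big(F_n(C)+1/n\big).$$
*The estimators in (a) and (c) satisfy, for every $y$,*
$$\mathbf{err}_n(y)\le c\log n\,\big(\mathcal R_n(\mathbf{cut}(y))+1/n\big).$$
*The estimator in (b) satisfies the same bound with $\log^2n$.*

## 3 Minimax Error and Graph Cut

### 3.1 Fragmentation and the lower bound

For $U\subseteq V$, let $w(\partial U)$ be the weight of the edges leaving $U$, and let
$$\nu(U)=\Pr(x\in U,\ Z\cap U=\emptyset).$$
Then $\mathrm{miss}_n(\mathcal Q)=\sum_{U\in\mathcal Q}\nu(U)$. Given the set $Z\cup\{x\}$, at most one of the $n+1$ equally likely choices of $x$ produces the event in $\nu(U)$. Hence $\nu(U)\le1/n$.

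**Lemma 1** *(i) $\mathcal R_n(C)\ge F_n(C)/2$.*

*(ii) If $t\ge1$ and a random partition satisfies $\mathbf E\,\mathbf{cut}(\mathcal Q)\le tC$, then $\mathbf E\,\mathrm{miss}_n(\mathcal Q)\le3t(F_n(C)+1/n)$. In particular, $F_n(tC)\le3t(F_n(C)+1/n)$.*

**Proof** For (i), give the parts of a maximizing partition independent uniform labels from $\{1,2\}$. The resulting cut is at most $C$. When the part of $x$ misses $Z$, every learner errs with probability at least $1/2$.

Part (ii) is immediate for $C=0$. For $C>0$ it suffices to show that every partition satisfies
$$\mathrm{miss}_n(\mathcal Q)\le\big(1+2\,\mathbf{cut}(\mathcal Q)/C\big)\big(F_n(C)+1/n\big).$$
We may assume $\mathbf{cut}(\mathcal Q)>C$. Sort the parts by decreasing $\nu(U)/w(\partial U)$, with zero boundaries first. Take the shortest initial segment whose boundary weights sum to more than $C$. All boundary weights sum to $2\,\mathbf{cut}(\mathcal Q)$, so this segment has total $\nu$ at least $C\,\mathrm{miss}_n(\mathcal Q)/(2\,\mathbf{cut}(\mathcal Q))$.

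Drop the last part of the segment, losing at most $1/n$, and merge everything outside the remaining parts. This gives a partition with cut at most $C$, and the inequality follows. ■

Two examples show how to use the profile. Suppose $V$ can be divided into $q$ sets $V_\ell$, each inducing a subgraph with isoperimetric number at least $h>0$. In any partition of cut at most $C$, at most $q$ parts contain more than half of some $V_\ell$. The other parts contain at most $2C/h$ nodes in total. Hence $F_n(C)\le q/n+2C/(hm)$, and Theorem 1(a) gives
$$\mathbf{err}_n(y)\le c\Big(\frac qn+\frac{\mathbf{cut}(y)\log n}{hm}\Big).$$
The sets need not be pure, balanced or known. The cut term in [2, Section 3.4] is at least of order $\mathbf{cut}(y)/(hn)$.

On the $\sqrt m\times\sqrt m$ grid, $w(\partial U)\ge\sqrt{|U|}$ whenever $|U|\le m/2$. Also $\nu(U)\le\min(|U|/m,1/n)\le\sqrt{|U|/(mn)}$. Hence $F_n(C)\le1/n+2C/\sqrt{mn}$. A class boundary of length $O(\sqrt m)$ is therefore learned with error $O(\log n/\sqrt n)$, however large the grid is.

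### 3.2 Generalization analysis using hierarchies

**Definition 2** *A hierarchy $\mathcal H$ is a family of nonempty subsets of $V$, called clusters, that contains $V$ and all singletons, and in which any two clusters are nested or disjoint. It is connected if every cluster induces a connected subgraph of $G$. A cluster $W\ne V$ has a parent $W^+$ and a shell $W^+\setminus W$. The smallest cluster containing $u$ and $v$ is denoted $\mathcal H(u,v)$.*

Let $W(x,Z)$ be the largest cluster that contains $x$ and misses $Z$. Its shell contains a training node. We consider rules that select a training node $z$ in this shell and copy its label. The selection may depend on $\mathcal H$, $W(x,Z)$ and $Z$, but not otherwise on $x$.

Given $x$ and the event $W(x,Z)=W$, the set $Z$ is uniform among the $n$-subsets of $V\setminus W$ that meet the shell. The conditional law of $z$ is therefore a measure $\rho_{W,n}$ that is the same for all $x\in W$. If the event is impossible, set $\rho_{W,n}=0$.

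Let $\delta_r=2^{-2^r}$, and let $r(n)$ be the least $r\ge1$ with $\delta_r\le n^{-2}$. Then $2^{r(n)}\le4\log n$. Put $\bar r=r(m)$. Given measures $\sigma_{W,r}$ on $W^+$ for $1\le r\le\bar r$, define
$$\Psi_r(\mathcal H,y)=\sum_{\substack{W\in\mathcal H\setminus\{V\}\\|W^+|>\delta_rm}}\ \sum_{u\in W,\ v\notin W}w_{uv}\,\sigma_{W,r}\{z:y_z\ne y_u\}.\tag{3}$$
Each edge leaving $W$ is charged according to how often its inner endpoint disagrees with a node drawn from $\sigma_{W,r}$.

**Theorem 2** *For each connected hierarchy, fix arbitrary nonnegative measures $\sigma_{W,r}$ on $W^+$ of total mass at most one. Then there is a distribution over connected hierarchies such that, for all labelings $y$ and all $1\le r\le\bar r$,*
$$\mathbf E\,\Psi_r(\mathcal H,y)\le c\,2^r\,\mathbf{cut}(y).$$

The proof is in Appendix A. The next lemma converts this bound into an error bound.

**Lemma 2** *Let $\mathcal H$ be a random hierarchy independent of $(x,Z)$, and let $r=r(n)$. Suppose that $\rho_{W,n}\le\mu\,\sigma_{W,r}$ for all clusters $W\ne V$, and that $\mathbf{cut}(y)+\mu\,\mathbf E\,\Psi_r(\mathcal H,y)\le C$. Then*
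$$\Pr(y_z\ne y_x)\le3F_n(C)+4/n.$$

**Proof** Draw $\xi$ uniformly from $(0,1)$, independently of everything else. For a cluster $W\ne V$ and a class $k$, call $(W,k)$ *marked* if
$$|W^+|>\delta_rm\quad\text{and}\quad\rho_{W,n}\{z:y_z\ne k\}>\xi.$$
Let $B(u)$ be the smallest cluster $W\ni u$ with $(W,y_u)$ marked, or $V$ if there is none. Let $\mathcal Q$ group the nodes by the pair $(y_u,B(u))$. This partition is independent of $(x,Z)$, and the part of $u$ lies inside $B(u)$.

We first bound its cut. Suppose that $y_u=y_v$. If $v\in B(u)$ and $u\in B(v)$, minimality gives $B(u)=B(v)$. So $\mathcal Q$ separates $u$ and $v$ only if $(W,y_u)$ is marked for some $W$ containing exactly one of them. A union bound gives
$$\mathbf E\,\mathbf{cut}(\mathcal Q)\le\mathbf{cut}(y)+\mu\,\mathbf E\,\Psi_r(\mathcal H,y)\le C.$$

Now let $W=W(x,Z)$. If $|W^+|\le\delta_rm$, then $Z$ meets the largest cluster of size at most $\delta_rm$ that contains $x$. This has probability at most $n\delta_r\le1/n$. For the other case,
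$$\Pr(y_z\ne y_x,\ |W^+|>\delta_rm)=\Pr\big((W,y_x)\text{ is marked}\big).$$
If this pair is marked, then $B(x)\subseteq W$, so the part of $x$ misses $Z$. Hence $\Pr(y_z\ne y_x)\le1/n+\mathbf E\,\mathrm{miss}_n(\mathcal Q)$, and Lemma 1(ii) finishes the proof. ■

Draw $\mathcal H$ from Theorem 2. Lemmas 1 and 2 then show that, whenever $\rho_{W,n}\le\mu\,\sigma_{W,r(n)}$ with $\mu\ge1$,
$$\Pr(y_z\ne y_x)\le c\big[F_n(\mu\,\mathbf{cut}(y)\log n)+1/n\big].\tag{4}$$
It remains to realize suitable copying rules by (1).

### 3.3 One regularizer for all sample sizes

**Proof of Theorem 1(a)** Select $z$ uniformly among the training nodes in the shell of $W=W(x,Z)$. By symmetry, $\rho_{W,n}$ is uniform on the shell, or zero, for every $n$. Take $\sigma_{W,r}$ to be this uniform measure. The distribution in Theorem 2 then depends only on $G$, and (4) holds with $\mu=1$ for all $n$.

We next account for the set $A$ on which $y$ and $y^*$ differ. Condition on $\mathcal H$ and on the set $Z\cup\{x\}$, and fix a node $a$ of this set. Order its other $n$ nodes $v$ by increasing $|\mathcal H(a,v)|$. If $x$ is the $j$-th of them and $a\in W^+$, then $W^+$ contains at least $j$ training nodes. So $z=a$ with probability at most $(n+1)^{-1}\sum_{j\le n}1/j$. It follows that $\Pr(z\in A)\le(1+\ln n)\eta$, and
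$$\Pr(y_z\ne y_x)\le\Pr(y_z^*\ne y_x^*)+(2+\ln n)\eta.$$

Consider any rule that predicts a most frequent label in $Z\cap W^+$. When it errs, at least half of these labels differ from $y_x$. Its error is thus at most $2\Pr(y_z\ne y_x)$, which gives the claimed bound by applying (4) to $y^*$. We now show that (1) is such a rule for a suitable regularizer.

Let $\mathcal P_0=\{V\}$. Obtain $\mathcal P_{i+1}$ by replacing each non-singleton part of $\mathcal P_i$ by its children, until $\mathcal P_L$ consists of singletons. Let $\Pi_i$ be the projection that averages over the parts of $\mathcal P_i$. With $T=m+1$, set
$$\mathbf K=\sum_{i=0}^LT^i\,\Pi_i,\qquad\gamma_i=\sum_{j=i}^LT^j.$$
On the range of $\Pi_i-\Pi_{i-1}$, where $\Pi_{-1}=0$, the matrix $\mathbf K$ acts as $\gamma_i$. Therefore
$$\mathbf K^{-1}=\gamma_0^{-1}\mathbf I+\sum_{i=1}^L(\gamma_i^{-1}-\gamma_{i-1}^{-1})(\mathbf I-\Pi_{i-1}).\tag{5}$$
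The coefficients are positive, and $\mathbf I-\Pi_i$ is the Laplacian of the graph with a clique of edge weight $1/|U|$ on each $U\in\mathcal P_i$. So (5) has the form $\alpha\mathbf I+\mathcal L(G')$.

Let $i$ be the last level at which the part of $x$ meets $Z$. This part is $W^+$. In $(\mathbf Kt_k)_x$, each training node of class $k$ in $W^+$ contributes $T^i/|W^+|\ge T^i/m$ at level $i$. Later levels contribute nothing, and all earlier levels together contribute less than $T^i/m$. So a most frequent class scores strictly higher than every class that is not most frequent.

By (2), $n\lambda\hat f_{\cdot,k}\to\mathbf Kt_k$ as $\lambda\to\infty$. Up to renaming classes there are finitely many labeled samples, so one sufficiently large $\lambda$ preserves all these strict inequalities. ■

Each term $\mathbf I-\Pi_i$ in (5) is the Laplacian of the "box model" of [2], with every component scaled by its size. The scaling derived there for the ideal case thus works on every graph, once it is applied to the clusters of a suitable random hierarchy.

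### 3.4 Normalizing the existing edges

The graph $G'$ above is dense. To stay within $E$, we use widely separated edge weights. The connection between such weights and maximum spanning forests is known from the power watershed method [7].

**Proof of Theorem 1(b) and (c)** For each connected hierarchy, fix a ranking of the edges from $1$ to $|E|$ in which edges $uv$ with smaller $|\mathcal H(u,v)|$ rank higher. Grow a set from $x$ by repeatedly following the highest-ranked edge that leaves it. Let $z$ be the first training node reached.

Every cluster containing $x$ is connected, and its internal edges outrank its boundary edges. So the growth fills each such cluster before leaving it. The shell of $W$ is then visited in an order $z_1,\dots,z_s$ that depends only on $W$ and the ranking. Hence this is a copying rule of the kind considered in Section 3.2.

We show that (1) implements it. Put $T=2^{|E|+2m}$, give edge $e$ the weight $T^{\mathrm{rank}(e)}$, and take $\alpha=1$ and $\lambda=T^{-|E|-1}/m$. Add a ground node, joined to every node by an edge of weight $1$. Join it also to every training node by a *heavy* edge of weight $\kappa=1/(n\lambda)\ge T^{|E|+1}$. By (2),
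$$\hat f_{x,k}=\sum_{j\in Z:\,y_j=k}\kappa\big[(\kappa\mathbf I_Z+\mathbf I+\mathcal L(G'))^{-1}\big]_{x,j}.$$
The $j$-th term is the current in the heavy edge at $j$ when a unit current flows from $x$ to the ground. Draw a spanning tree with probability proportional to the product of its edge weights. By Kirchhoff's theorem [19, Chapter 4], that current equals the probability that the tree path from $x$ to the ground ends with this heavy edge.

The maximum spanning tree is unique, since the greedy algorithm takes all heavy edges and then completes the tree with edges of $E$, whose weights are distinct. Any other tree can be improved by one exchange, which multiplies its weight by at least $T$. There are fewer than $T$ trees, so the maximum tree has probability above $1/2$.

Each edge used in the growth from $x$ to $z$ is the heaviest edge leaving a set of unlabeled nodes, so it belongs to the maximum tree. Therefore $\hat f_{x,y_z}>1/2$. The scores are nonnegative and sum to at most one, so $\hat y_x=y_z$.

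For (c), take $\sigma_{W,r}=\rho_{W,n}$ and apply (4) with $\mu=1$.

For (b), note that $\rho_{W,n}(z_j)$ is proportional to $\binom{m-|W|-j}{n-1}$. It is nonincreasing in $j$, and hence at most $1/j$. It is also at most $n/s$, because all $s$ shell nodes are equally likely to lie in $Z$. Define
$$\sigma_{W,r}(z_j)=2^{-r-1}\min\Big(\frac1j,\frac1{\delta_rs}\Big).$$
This does not depend on $n$. Its mass is at most
$$2^{-r-1}\int_0^s\min\Big(\frac1t,\frac1{\delta_rs}\Big)dt=2^{-r-1}\big(1+\ln(1/\delta_r)\big)\le1.$$
Since $n\le1/\delta_{r(n)}$ and $2^{r(n)+1}\le8\log n$, bound (4) holds with $\mu=8\log n$. Lemma 1(ii) absorbs the factor 8. ■

### 3.5 Computation

The weights above have a very large range, so predictions are best computed from the equivalent voting and growth rules. We do not know how to sample efficiently from the distribution in Theorem 2. A weaker bound can be obtained efficiently.

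**Proposition 1** *Suppose the edge weights are positive and rational. In expected polynomial time, one can compute from $G$ a distribution over hierarchies whose voting rule satisfies the bound of Theorem 1(a) with $F_n(\mathbf{cut}(y^*)\log m)$ as its first term.*

**Proof** For a semimetric $d$ on $V$, let
$$\Psi(\mathcal H,d)=\sum_{W\ne V}\ \sum_{u\in W,\,v\notin W}\frac{w_{uv}}{|W^+\setminus W|}\sum_{z\in W^+\setminus W}d(u,z).$$
This is linear in $d$. The last assertion of Lemma 3 in Appendix A samples a hierarchy whose diameters decrease geometrically, so that $\Psi(\mathcal H,d)\le6\sum_{uv\in E}w_{uv}\operatorname{diam}_d\mathcal H(u,v)$. It therefore gives $\mathbf E\,\Psi(\mathcal H,d)\le A\sum_ew_ed(e)$ for an integer $A=O(\log m)$.

Consider the linear system requiring that $d$ be a semimetric, that $\sum_ew_ed(e)\le1$, and that $\Psi(\mathcal H,d)\ge3A$ for all $\mathcal H$. If $d$ meets the first two requirements, a sampled hierarchy violates the third with probability at least $1/2$. The ellipsoid method [9] therefore finds a polynomial-size list of hierarchies for which the system is already infeasible.

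Linear programming duality gives a computable distribution on this list with $\mathbf E\,\Psi(\mathcal H,d)\le3A\sum_ew_ed(e)$ for all semimetrics $d$. Taking $d(u,v)=1[y_u\ne y_v]$ bounds every $\mathbf E\,\Psi_r(\mathcal H,y)$ by $3A\,\mathbf{cut}(y)$. Apply Lemmas 1 and 2 and the voting argument of Section 3.3. ■

## 4 Limits of Node Scaling and Kernel Design

### 4.1 Node scaling

The kernels analyzed in [2] have the form
$$\mathbf K^{-1}=\mathbf S^{-1/2}(\alpha\mathbf I+\mathcal L(G))\mathbf S^{-1/2},\tag{6}$$
with $\mathbf S$ positive and diagonal. This family includes their $\mathbf K$-scaling. No choice within it gives a result like Theorem 1, even if it is made with knowledge of all the labels.

**Theorem 3** *For every $n\ge2$ there are a graph and a two-class labeling $y$ with $\mathcal R_n(\mathbf{cut}(y))\le2^{1-n}$ and the following property. For every training set of size $n$, every $\mathbf S$ and all $\alpha,\lambda>0$, estimator (1) with kernel (6) misclassifies at least $1/12$ of the unlabeled nodes.*

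**Proof** Let $s=8n$ and $\ell=3s$. Join two nodes $a,b$ by $4n$ internally disjoint paths of $\ell$ edges. Each path has one edge of weight $1/s$, and its other edges have weight 1. The light edge is at $a$ on $2n$ paths and at $b$ on the others. Removing the light edges leaves two components of equal size, which are the classes of $y$.

We have $\mathbf{cut}(y)=1/2$, and every labeling of cut at most $1/2$ is constant on both components. Copying a label from the component of $x$ therefore has error at most $2^{1-n}$.

Let $g=\mathbf S^{-1/2}(\hat f_{\cdot,1}-\hat f_{\cdot,2})$. Its sign determines the prediction, and by (2), $(\alpha\mathbf I+\mathcal L(G))g$ vanishes outside $Z$. Take a path with no labeled interior node. Number its nodes $0,\dots,\ell$ from $a$, and let $\omega_j$ be the weight of its $j$-th edge. Define
$$\psi(0)=0,\qquad\omega_{j+1}\big(\psi(j+1)-\psi(j)\big)=1+\alpha\sum_{i\le j}\psi(i),$$
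and define $\chi$ in the same way from the end $b$, so that $\chi(\ell)=0$. Both satisfy the same interior equations as $g$. The quantity $\omega_{j+1}(\psi(j+1)\chi(j)-\psi(j)\chi(j+1))$ is constant in $j$, which gives $\chi(0)=\psi(\ell)$. Hence
$$g(j)=\frac{\chi(j)g(a)+\psi(j)g(b)}{\psi(\ell)}.$$

Let $\psi_0$ be the solution of the recursion with all weights equal to 1. It is strictly increasing, and $\psi_0(s)\ge s$. Induction gives $\psi(j)\le\psi_0(j+s-1)$ and $\chi(j)\ge\psi_0(\ell-j)$ for $1\le j<\ell$. So $\chi(j)>\psi(j)$ for $1\le j\le s$, whichever end has the light edge.

By symmetry assume $|g(a)|\ge|g(b)|$. Then on every such path, $g(j)$ has the sign of $g(a)$ for $1\le j\le s$, including when $g(a)=0$. All these nodes receive the same prediction. Each class has at least $n$ such paths, so at least $ns$ unlabeled nodes are misclassified. Finally, $m\le12ns$. ■

### 4.2 General kernels and dimension reduction

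For two classes, call a learner *kernel-based* if it predicts by the sign of a function from a space of dimension at most $n$, with a fixed rule at zero. The space may be random and may depend on $G$ and $Z$, but not on the labels. By the representer theorem, this covers (1) with any label-independent kernel, with or without dimension reduction.

**Theorem 4** *Let $K=2$, let $G$ be the cube $\{-1,1\}^p$ with unit weights, and let $C=m/2$. For all sufficiently large $n$:*

*(a) If $p=n^2$, every kernel-based learner has error at least $1/3$ on some labeling of cut $C$, whereas $\mathcal R_n(C)\le c\log\log n/\log n$.*

*(b) If $p=4^n$, then $\mathcal R_n(C)\ge1/3$, whereas $F_n(C)\le c/\log n$.*

Part (a) shows that the factor $\log n$ for the estimators in Corollary 1 is optimal up to $\log\log n$. Part (b) shows that the gap between $F_n$ and $\mathcal R_n$ can be of order $\log n$.

**Proof** Each coordinate labeling $y^i(v)=v_i$ has cut $C$. Fix $Z$ and the learner's randomness, and let $\hat y^i$ be its output on $y^i$. Suppose the vector $(\hat y^i(v))_{i\le p}$ takes at most $P$ values as $v$ varies. The bound on the maximum of $P$ Rademacher sums gives, for uniform $v\in V$,
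$$\mathbf E_v\,\frac1p\sum_i\hat y^i(v)v_i\le\sqrt{2\ln P/p}.$$

In (a), these vectors are sign patterns of $p$ linear forms on $\mathbb R^n$, so $P\le(p+1)^n$ by Sauer's lemma. In (b), any learner sees at most $2^n$ different labeled samples, so $P\le2^{2^n}$. In both cases the average error is at least $1/2-o(1)$. Excluding the training nodes lowers it by at most $n/m$. This proves both lower bounds.

For the upper bound in (b), use the edge-isoperimetric inequality $w(\partial U)\ge|U|\log(m/|U|)$ [12]. In a partition of cut at most $C$, the parts of size at most $m/\sqrt n$ cover at most a $2/\log n$ fraction of $V$. There are at most $\sqrt n$ other parts, each with $\nu\le1/n$.

For the upper bound in (a), view a labeling of cut at most $C$ as a $\{0,1\}$-valued function with Fourier coefficients $a_S$. Then $\sum_S|S|a_S^2\le1/4$. Theorem 1.3 of Kelman et al. [17] states that for every Boolean function and every $D$,
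$$\sum_{|S|\le D}a_S^2\log\frac1{a_S^2}\le c\sum_{|S|\le D}|S|\log(|S|+1)\,a_S^2+c\sum_S|S|a_S^2.$$
Take $D=\lceil\log n\rceil$, so that the right side is $O(\log\log n)$. The coefficients with $|S|>D$ or $|a_S|\le2n^{-1/5}$ then have total squared weight $O(\log\log n/\log n)$.

Estimate each of the $e^{O(\log^2n)}$ coefficients with $|S|\le D$ by its sample mean. By Hoeffding's inequality, all estimates are within $n^{-2/5}$ with probability at least $1-1/n$. Keep those whose absolute value exceeds $n^{-1/5}$. On this event at most $4n^{2/5}$ are kept, and they contribute squared error at most $4n^{-2/5}$. Every discarded coefficient of degree at most $D$ has $|a_S|\le2n^{-1/5}$. Rounding the resulting polynomial at $1/2$ gives error $O(\log\log n/\log n)$. ■

## 5 Conclusion

Up to a factor $O(\log n)$ and an additive $O(\log n/n)$, the only obstacle to learning a small cut is that a partition of the same cost can hide nodes from the sample. One random Laplacian regularizer, chosen from the graph alone, attains this accuracy for every sample size and cut size. Node scaling does not suffice, and no label-independent kernel improves the factor by more than $O(\log\log n)$ on all graphs.

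Two questions remain open. One is whether an edge normalization can achieve $O(\log n)$ without knowing $n$. The other is whether a factor independent of $m$ can be achieved in polynomial time.

## A Proof of Theorem 2

Write $d_y(u,v)=1[y_u\ne y_v]$, and call a nonnegative combination of such functions a *cut semimetric*.

Let $m>b_1>\dots>b_{\bar r}>0$ with $b_{\bar r}<1$. Let $D_1,\dots,D_{\bar r}$ be cut semimetrics with $D_{r+1}\le\frac23D_r$. The *stage* of a nonempty set $W$ is the least $r$ with $|W|>b_r$. Let $\Delta(W)$ be the diameter of $W$ in the semimetric of its stage. Note that $X\subseteq Y$ implies $\Delta(X)\le\Delta(Y)$.

The following lemma uses the random partition of [5], with the telescoping analysis of [8], where balls contain many nodes. Elsewhere it splits by random cuts, as in locality-sensitive hashing [14].

**Lemma 3** *There is a random hierarchy such that $\Delta(W)\le\frac23\Delta(W^+)$ for all clusters $W\ne V$, and for all $u\ne v$,*
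$$\mathbf E\,\Delta(\mathcal H(u,v))\le\sum_r\Big(224+48\ln\frac{2m}{b_r}\Big)D_r(u,v).$$
*With a single stage and $b_1=1/2$, this holds for any semimetric $D_1$, and the hierarchy can be sampled in expected polynomial time.*

**Proof** Start from $V$ and split each non-singleton cluster $W$ with fresh randomness. Let $r$ be its stage, and write $d=D_r$, $b=b_r$ and $\Delta=\Delta(W)$. If $\Delta=0$, split $W$ into singletons. Otherwise, let $B(u,t)$ be the closed $d$-ball in $V$, and put
$$\tau(u)=\min\{t\ge0:|B(u,t)|>b/2\}.$$
The triangle inequality gives $|\tau(u)-\tau(v)|\le d(u,v)$. Split $W$ in three steps.

1. Draw $t_1$ uniformly from $[\Delta/32,\Delta/16]$. Call $u\in W$ *dense* if $\tau(u)\le t_1$, and *sparse* otherwise.

2. Draw $t_2$ uniformly from $[\Delta/8,\Delta/4]$, and order $V$ uniformly at random. Assign each dense node to the first node within distance $t_2$ of it. Dense nodes with the same assignment form a child.

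3. Write $d=\sum_ya_yd_y$, and let each labeling $y$ arrive in an independent Poisson process of rate $a_y$. Start with all sparse nodes in one part. At each arrival, split every part with more than $b$ nodes by the arriving labeling. The final parts are children.

We check that Step 3 ends. A sparse node $u$ has $|B(u,\Delta/32)|\le b/2$. If its part has more than $b$ nodes at time $t$, then more than $b/2$ nodes outside this ball have agreed with $u$ in every arrival. Each does so with probability at most $e^{-t\Delta/32}$. By Markov's inequality, the expected time until the part of $u$ has at most $b$ nodes is at most
$$\int_0^\infty\min\Big(1,\frac{2m}be^{-t\Delta/32}\Big)dt=\frac{32}\Delta\Big(1+\ln\frac{2m}b\Big).\tag{7}$$

Children from Step 2 have $d$-diameter at most $\Delta/2$. Children from Step 3 belong to a later stage. So all children are proper subsets, and $\Delta(\cdot)$ decreases by the required factor.

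Now fix $u\ne v$ and a stage $r$, and let $\epsilon=D_r(u,v)$. We bound the contribution to $\mathbf E\,\Delta(\mathcal H(u,v))$ from the event that $\mathcal H(u,v)$ has stage $r$. The case $\Delta(\mathcal H(u,v))\le64\epsilon$ contributes at most $64\epsilon$.

The stage-$r$ clusters that contain both nodes and have diameter above $64\epsilon$ form a chain. Their diameters satisfy $\Delta_{i+1}\le\Delta_i/2$, because a child of the same stage comes from Step 2. The remaining contribution is the expected sum, along this chain, of $\Delta_i$ times the conditional probability that the $i$-th split separates $u$ and $v$. We treat the three steps in turn.

*Step 1.* Separation requires $t_1$ to lie between $\tau(u)$ and $\tau(v)$. This has probability at most $32\epsilon/\Delta_i$, and it is impossible unless $8\tau(u)\le\Delta_i\le64\tau(u)$. At most four indices qualify, so the contribution is at most $128\epsilon$.

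*Step 2.* Let $N(t)=|B(u,t)\cup B(v,t)|$. Given $t_2=t$, both nodes receive the same assignment if the first node of this union lies within $t-\epsilon$ of one of them. So they are separated with probability at most
$$1-\frac{N(t-\epsilon)}{N(t)}\le\ln N(t)-\ln N(t-\epsilon).$$
Averaging over $t$ bounds the probability by
$$\frac{8\epsilon}{\Delta_i}\ln\frac{N(\Delta_i/4)}{N(\Delta_i/16)}.$$
Only indices with $N(\Delta_i/16)>b/2$ matter, since otherwise $u$ is sparse. Because $\Delta_{i+2}/4\le\Delta_i/16$, the logarithms over these indices telescope separately for even and odd $i$. Their sum is at most $2\ln(2m/b)$, so the contribution is at most $16\epsilon\ln(2m/b)$.

*Step 3.* Labelings that separate $u$ and $v$ arrive at total rate $\epsilon$. Given that both nodes are sparse, the probability of separation is therefore at most $\epsilon$ times (7). The node $u$ is sparse at most once in stage $r$. So the contribution is at most $32\epsilon(1+\ln(2m/b))$.

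Adding the four contributions and summing over $r$ proves the bound. With one stage and $b_1=1/2$, we have $\tau\equiv0$. Step 3 is then empty, and it is the only step that uses the cut representation. ■

**Proof of Theorem 2** Consider the finite zero-sum game in which one player chooses a connected hierarchy $\mathcal H'$, and the other chooses a pair $(y,s)$ with $1\le s\le\bar r$. Labelings are taken up to renaming of classes. The first player pays
$$2^{-s}\Psi_s(\mathcal H',y)-14400\,\mathbf{cut}(y).$$
By the minimax theorem, it suffices to answer every distribution $\pi$ on pairs with a random hierarchy whose expected payment is at most zero.

Given $\pi$, put
$$d_s=\sum_y\pi(y,s)\,d_y,\qquad D_r=\sum_{s\ge r}2^{-s}(3/2)^{s-r}d_s,\qquad b_r=\delta_rm.$$
Then $D_{r+1}\le\frac23D_r$ and $b_{\bar r}<1$. Moreover,
$$224+48\ln\frac{2m}{b_r}\le200\cdot2^r,\qquad\sum_r2^rD_r=\sum_sd_s\sum_{r\le s}(3/4)^{s-r}\le4\sum_sd_s.$$
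So the hierarchy $\mathcal H$ of Lemma 3 satisfies
$$\mathbf E\sum_{uv\in E}w_{uv}\,\Delta(\mathcal H(u,v))\le800\,\mathbf E_\pi\mathbf{cut}(y).\tag{8}$$

Let $\mathcal H'$ consist of the connected components of the subgraphs induced by the clusters of $\mathcal H$. It is a connected hierarchy. Take $W\in\mathcal H'\setminus\{V\}$ and $u\in W$, and let $r$ be the stage of $W^+$. The cluster $W$ occurs in $\Psi_s$ exactly when $s\ge r$. For such $s$ and all $z\in W^+$,
$$2^{-s}d_s(u,z)\le(2/3)^{s-r}D_r(u,z)\le(2/3)^{s-r}\Delta(W^+).$$
Each $\sigma_{W,s}$ has mass at most one. Summing over $s$ therefore gives
$$\mathbf E_\pi\,2^{-s}\Psi_s(\mathcal H',y)\le3\sum_{(u,v)}w_{uv}\sum_{W\in\mathcal H':\,u\in W,\ v\notin W}\Delta(W^+),\tag{9}$$
where $(u,v)$ runs over both orientations of each edge.

Fix such an edge. The component of $u$ in $\mathcal H(u,v)$ contains $v$, and hence contains $\mathcal H'(u,v)$. The sets $W^+$ in the inner sum are distinct, contain $u$, and lie inside $\mathcal H'(u,v)$. Each is therefore the component of $u$ in a different cluster $Y\in\mathcal H$ with $u\in Y\subseteq\mathcal H(u,v)$.

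By the monotonicity of $\Delta$ and its geometric decrease along $\mathcal H$, the inner sum is at most $3\Delta(\mathcal H(u,v))$. So (9) is at most $18\sum_{uv\in E}w_{uv}\Delta(\mathcal H(u,v))$. By (8), its expectation is at most $14400\,\mathbf E_\pi\mathbf{cut}(y)$, as required. ■
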